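# Sharp Performance Limits for Energy Harvesting Nodes with a Long Daily Cycle and Independent Fluctuations

Claude

*Autonomous unpublished manuscript*

**Abstract**—A solar-powered sensor node makes many decisions in a day, and its battery often holds about one day's harvest. We study such a node when the day has $T\to\infty$ slots. The replenishment has a Lipschitz daily profile and bounded independent fluctuations, and the utility is increasing with a continuous negative second derivative. The critical battery size is the *daily swing*, the storage needed to flatten the mean profile. If the battery is a fixed fraction (less than one) of the swing, we show that the best causal scheme falls short of the noise-free optimum by $(\omega J+o(1))T^{-2/3}$. Here $J$ is an explicit integral and $\omega\approx1.856$ comes from the first zero of the Airy function. A perfect forecast only replaces $\omega$ by $\omega_0\approx0.996$. For fluctuations of constant variance and a daily cycle with a unique lowest and highest charge, we also find the exact first-order causal utility gap for all batteries near or above the swing. It has order $1/T$ in a window of width $\sqrt T$ around the swing, and decays as the inverse square of the excess capacity above that window.

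## I. Introduction

Sensor nodes that harvest their energy can run for years without maintenance, provided that they spend it at a suitable pace. With a solar source, the battery has two tasks. It carries energy from day to night, and it absorbs the random fluctuations of the harvest. The two tasks compete for the same capacity.

Srivastava and Koksal [1] studied the second task. For a battery of size $M$ and a concave utility, they gave a scheme that comes within $\Theta((\log M)^2/M^2)$ of the utility of an unlimited battery. Their assumptions admit a periodic function plus i.i.d. noise, which they propose as a model of solar radiation. However, the period stays fixed as $M\to\infty$, so the daily cycle leaves no trace in the result. Their experiments lie in a different regime: the data have 1440 samples per day, the mean daily harvest is about 166 J, and the battery holds between 10 and 1000 J.

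In this paper, we ask what the fluctuations cost *when the battery is comparable to the daily cycle*. Let the day have $T$ slots, and let $m_cT$ be the daily swing. For $M=mT$, under the assumptions of Sections II and III, the optimal utility lies below its noise-free value by an amount of order

$$T^{-2/3}\ \ (0<m<m_c),\qquad T^{-1}\ \ (m=m_c),\qquad T^{-2}\ \ (m>m_c).$$

None of these is the order $T^{-1/2}$ that the central limit theorem suggests. We find the constant in each case and describe the transition around $m_c$. Below the swing we also solve the problem with a perfect forecast. The causal loss is then $1.86\ldots$ times the noncausal loss, whatever the utility, the profile and the noise law, provided that the leading term is nonzero.

Several earlier works treat parts of this picture. Kansal et al. [2] related battery size to the cumulative deviation of the harvest from its mean. Tutuncuoglu and Yener [3] found the optimal finite-battery schedule for a known harvest. Ozel and Ulukus [4] optimized power for a slowly varying mean harvest with an unlimited battery, in a limit where the fluctuations cost nothing. Shaviv and Özgür [5] obtained causal schemes within a constant gap of the optimum for i.i.d. and block i.i.d. harvests. Carlsson and Redner [6] estimated the failure probability of a solar store that serves a fixed load through a seasonal minimum. To our knowledge, the orders and constants above have not been obtained for a long cycle.

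Our methods also have precedents. Ata, Harrison and Shepp [7] solved drift control of a Brownian buffer, and Lifshits and Setterqvist [8] found the constant $\pi^2$ for causal tracking of Brownian motion in a fixed band. Theorem 3(c) carries that constant over to our setting. The logarithmic transformation between control costs and survival probabilities goes back to Fleming [9]. Cube-root scaling near a parabola is familiar from Newell's time-dependent queues [10], from Groeneboom's work on parabolic drift [11], and from the Airy diffusion of Ferrari and Spohn [12]. Our scheme makes the battery imitate that diffusion.

Section II gives the model and treats batteries below the swing. Section III treats batteries near and above it. Section IV evaluates the constants, and Section V concludes. The proofs are in the appendices.

## II. Maximizing Utility With a Battery Below the Daily Swing

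### A. System Model and Problem Statement

We use the battery of [1], with the harvest index shifted by one. In slot $t=0,1,\dots$ the node spends $e(t)$ and harvests $r(t)$:

$$B(t+1)=\min\{M,\;B(t)-e(t)+r(t)\},\qquad 0\le e(t)\le B(t).$$

A scheme $\mathcal S$ earns $\bar U^{\mathcal S}=\liminf_{n}\frac1n\sum_{t<n}\mathbb E\,U(e(t))$. It is *causal* if $e(t)$ depends only on $r(0),\dots,r(t-1)$ and on independent randomization. Let $U^{\rm c}$ be the supremum of $\bar U^{\mathcal S}$ over causal schemes. Let $U^{\rm nc}$ be the supremum over schemes that know the whole harvest in advance. We assume the following throughout.

**(A1)** $U$ is continuous on $[0,\infty)$ and twice continuously differentiable on $(0,\infty)$, with $U'>0$ and $\kappa:=-U''>0$.

**(A2)** For each $T$, the $r(t)$ are independent and lie in $[0,R]$, and the law of $r(t)$ depends only on $t \bmod T$. Moreover,

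$$\mathbb E\,r(t)=T\int_{t/T}^{(t+1)/T}\rho(s)\,ds,\qquad \operatorname{var}r(t)=\sigma(t/T)^2 .$$

Here $\rho$ is nonconstant, Lipschitz and 1-periodic, and $\sigma\ge0$ is continuous and 1-periodic. None of $U,R,\rho,\sigma$ depends on $T$. Both $\rho$ and $\sigma$ may vanish at night.

Put $\mu=\int_0^1\rho$ and $F(s)=\int_0^s(\rho-\mu)$. We start the day at a minimum of $F$, so that $F\ge0$, and set $m_c=\max F$. The *daily swing* $m_cT$ is the storage needed to spend $\mu$ in every slot when there is no noise. With less storage, the noise-free schedule is the periodic version of the taut string of [3].

**Lemma 1.** *Let $0<m<m_c$. There are 1-periodic Lipschitz functions $e^*$ and $b^*$ such that:*

- *$0\le b^*\le m$ and $\dot b^*=\rho-e^*$;*
- *$e^*$ is nonincreasing on every interval where $b^*>0$;*
- *$e^*$ is nondecreasing on every interval where $b^*<m$.*

*The function $e^*$ is unique, positive and nonconstant. It equals $\rho$ where $b^*\in\{0,m\}$ and is locally constant elsewhere.*

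The proof is in Appendix A. Define

$$U_0(m)=\int_0^1U(e^*(s))\,ds,\qquad J(m)=\int_0^1\kappa(e^*(s))\,\sigma(s)^{4/3}\,|\dot e^*(s)|^{2/3}\,ds .$$

By Lemma 1, $U_0(m)<U(\mu)$. Also, $J(m)>0$ if $\sigma$ is positive wherever $\rho$ is. Our first question is how close to $U_0(m)$ the node can get in the presence of noise.

### B. An Asymptotically Optimal Causal Scheme

Let $-a_1=-2.3381\ldots$ be the largest zero of the Airy function $\operatorname{Ai}$, and put $\omega=2^{-1/3}a_1$.

**Theorem 1.** *Assume (A1) and (A2), and let $M=mT$ with $0<m<m_c$ fixed. As $T\to\infty$,*

$$U^{\rm c}=U_0(m)-\big(\omega J(m)+o(1)\big)\,T^{-2/3}.$$

We outline the idea here and give the proof in Appendix C. While $e^*$ rises, the noise-free battery is empty and the marginal value $U'(e^*)$ of energy is falling. A reserve $y$ therefore loses value at the rate $\kappa\dot e^*y/T$ per slot. On the other hand, smoothing the noise with a reserve of size $y$ costs about $\kappa\sigma^4/y^2$ per slot. The two costs balance when $y$ has order $T^{1/3}$. While $e^*$ falls, the same holds for the free space in the battery.

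Our scheme sets aside a part of the battery of order $T^{1/3}$ and follows the noise-free schedule with the rest. It steers the reserved part, up to corrections near its ends, by the logarithmic derivative of a rescaled copy of

$$\mathcal A(x)=\operatorname{Ai}(2^{1/3}x-a_1),\qquad -\tfrac12\mathcal A''+x\mathcal A=\omega\mathcal A. \tag{1}$$

### C. Limits of Schemes With a Perfect Forecast

Foresight does not change the order of the loss. Let $W$ be a two-sided standard Brownian motion, and put $\omega_0=\mathbb E\max_{v\in\mathbb R}\,(W(v)-v^2/2)$.

**Theorem 2.** *Under the hypotheses of Theorem 1,*

$$U^{\rm nc}=U_0(m)-\big(\omega_0J(m)+o(1)\big)\,T^{-2/3}.$$

*In particular, if $J(m)>0$, then $(U_0(m)-U^{\rm c})/(U_0(m)-U^{\rm nc})\to\omega/\omega_0$.*

The proof is in Appendix D. The converse bounds the energy that must be spent or wasted above each power level. The scheme follows greatest convex minorants of the noise plus a parabola.

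**Example 1 (Gaussian channel, sinusoidal profile).** Let $U(e)=\log(1+\gamma e)$, so that $\kappa(e)=\gamma^2/(1+\gamma e)^2$. Let $\rho(s)=\mu+\rho_1\sin2\pi s$ with $0<\rho_1<\mu$. Then $m_c=\rho_1/\pi$. For $m=m_c(\sin\vartheta-\vartheta\cos\vartheta)$ with $0<\vartheta<\pi/2$, the schedule $e^*$ is $\rho$ clipped to the range $\mu\pm\rho_1\cos\vartheta$. Only the unclipped morning and evening ramps contribute to $J$. Thus the fluctuations around noon cost nothing to leading order.

## III. Maximizing Utility With a Battery Near or Above the Daily Swing

### A. System Model and Problem Statement

We now let $M$ depend on $T$ and write $\Delta=M-m_cT$. We add one assumption. Its first half holds in the periodic-plus-i.i.d. model of [1].

**(A3)** The function $\sigma$ is a positive constant. In $[0,1)$, $F$ attains its minimum only at $0$ and its maximum only at one point $\tau$.

We call these two instants *dawn* and *dusk*. Let $\varphi_a$ be the centered normal density of variance $a$. For $z\in\mathbb R$, let $\mathcal K_z$ be the operator on $L^2(0,\infty)$ with kernel

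$$k_z(x,x')=\int_{-\infty}^{z}\varphi_\tau(v-x)\,\varphi_{1-\tau}(x'-v)\,dv .$$

It describes one day of a Brownian motion that must be positive at dawn and below $z$ at dusk. Put $\Phi(z)=-\log\operatorname{spr}(\mathcal K_z)$, where $\operatorname{spr}$ is the spectral radius. Appendix E shows that $0<\Phi(z)<\infty$.

### B. The Transition at the Daily Swing

**Theorem 3.** *Assume (A1)–(A3), write $\kappa=\kappa(\mu)$, and let $T\to\infty$.*

*(a) If $\Delta/\sqrt T\to-\infty$ and $\Delta/T\to0$, then*

$$U(\mu)-U^{\rm c}\sim\frac{\kappa\,\Delta^2}{2\tau(1-\tau)\,T^2}.$$

*(b) If $\Delta/(\sigma\sqrt T)\to z\in\mathbb R$, then*

$$U(\mu)-U^{\rm c}\sim\frac{\kappa\,\sigma^2\,\Phi(z)}{T}.$$

*(c) If $\Delta/\sqrt T\to+\infty$, then*

$$U(\mu)-U^{\rm c}\sim\frac{\pi^2\kappa\,\sigma^4}{2\Delta^2}.$$

The proof is in Appendix E. On the scale $\sqrt T$, the battery constraints act only at dawn and dusk. The least expected effort that steers the noise past these two constraints is proportional to the rate at which an unsteered path fails them. In case (c), the daily cycle simply removes $m_cT$ from the useful capacity.

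These utilities do not require frequent discharge. In all three theorems, our schemes have $e(t)=0$ in a fraction of slots that decays faster than any power of $M$. The same therefore holds for the discharge probability of [1].

## IV. Numerical Evaluation

This section evaluates the limiting constants and uses no simulation. We have $\omega=1.8557\ldots$, and $\omega_0=0.9961\ldots$ by [13]. Thus $\omega/\omega_0=1.862\ldots$, and below the swing a perfect forecast removes about 46% of the loss due to noise. Summed over a day, the regret of the best causal scheme against the best noncausal one is $(0.859\ldots J(m)+o(1))T^{1/3}$.

Next take $z=0$ and $\tau=1/2$, as for a sinusoid with $M=m_cT$. Up to rescaling, $\mathcal K_0=\mathcal H^2$, where $\mathcal H$ has kernel $\varphi_1(x+x')$. This operator governs a Gaussian walk that changes sign at every step (compare [14]). Direct integration and the trivariate normal orthant formula give

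$$\operatorname{tr}\mathcal H^2=\frac1{4\pi},\qquad \operatorname{tr}\mathcal H^3=\frac1{16}-\frac3{8\pi}\arcsin\frac13 .$$

Since $\mathcal H$ is self-adjoint, $\operatorname{tr}\mathcal H^3/\operatorname{tr}\mathcal H^2\le\|\mathcal H\|\le(\operatorname{tr}\mathcal H^2)^{1/2}$. Hence $2.53<\Phi(0)<2.58$. A battery with no margin for noise therefore loses a bounded total utility per day, asymptotically less than $2.58\,\kappa\sigma^2$.

## V. Conclusions

We determined the cost of bounded independent fluctuations for a node with a long daily cycle. Below the swing the cost has order $T^{-2/3}$ and arises only while the noise-free battery is empty or full. Foresight reduces it by a universal factor. Under (A3), the order drops to $T^{-1}$ at the swing and to $(M-m_cT)^{-2}$ beyond the critical window. We have not treated correlated fluctuations, a time-varying variance in Theorem 3, or a finite data buffer.

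## Appendix A: Proof of Lemma 1

Let $g(b)=(b-m)^+-(-b)^+$. For $k\ge1$, minimize the convex, coercive functional $\int_0^1[(\rho-\dot b)^2+k\,g(b)^2]$ over periodic $b\in H^1$. At a minimizer, $e=\rho-\dot b$ satisfies $\dot e=-kg(b)$, so $\ddot b=\dot\rho+kg(b)$.

The function $b$ cannot be strictly convex near its maximum or strictly concave near its minimum. Hence $|kg(b)|\le\operatorname{Lip}\rho$ everywhere. Since $\int_0^1e=\mu$, a subsequence of $(e,b)$ converges uniformly as $k\to\infty$ to a Lipschitz pair $(e^*,b^*)$. The first listed property is immediate, and the other two follow from the sign of $g$. Where $b^*\in\{0,m\}$, the $C^1$ function $b^*$ is extremal, so $e^*=\rho$.

If $e^*$ were constant, $b^*-F$ would be constant, contradicting $m<m_c$. Let $[s',s'']$ be a maximal interval on which $e^*$ equals its minimum. Maximality and the monotonicity properties force $b^*(s')=m$ and $b^*(s'')=0$. Thus $\int_{s'}^{s''}(e^*-\rho)=m$, and $\min e^*>0$.

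Finally, two such pairs $(e,b)$ and $(\tilde e,\tilde b)$ satisfy $\dot e\,(b-\tilde b)\le0$ and $\dot{\tilde e}\,(\tilde b-b)\le0$ a.e. Integration by parts gives $\int(e-\tilde e)^2=\int(\dot e-\dot{\tilde e})(b-\tilde b)\le0$. ∎

## Appendix B: Estimates Common to the Proofs

Constants $c,C>0$ and $o(1)$ terms may depend on the model and on auxiliary parameters fixed before $T\to\infty$. They do not depend on the slot, the state or the scheme. Auxiliary parameters are sent to their limits last, and a diagonal choice then gives one sequence of schemes. We write $\langle X\rangle=\limsup_n\frac1n\sum_{t<n}\mathbb EX(t)$, and $\mathbb E_t$ for expectation given the history before $r(t)$.

The reference pair $(e^*,b^*)$ is that of Lemma 1 for Theorems 1 and 2, and is $(\mu,F)$ for Theorem 3. Put

$$e_t^*=T\!\int_{t/T}^{(t+1)/T}\!e^*,\quad b_t^*=b^*(t/T),\quad p_t=U'(e_t^*),\quad q_t=T(p_{t-1}-p_t),$$

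and $\kappa_t=\kappa(e_t^*)$, $\sigma_t=\sigma(t/T)$, $\xi(t)=r(t)-\mathbb Er(t)$. The function $D_t(u)=U(e_t^*)+p_tu-U(e_t^*+u)$ satisfies

$$D_t(u)\ge c\min\{u^2,|u|\},\qquad D_t(u)=(\tfrac12\kappa_t+o(1))u^2\ \text{ as }u\to0. \tag{2}$$

For a scheme, let $w(t)$ be the energy lost to overflow, $u(t)=e(t)-e_t^*$, and $y(t)=B(t)-Tb_t^*$. Then

$$y(t+1)=y(t)+\xi(t)-u(t)-w(t). \tag{3}$$

Define the gap $G=\frac1T\sum_{t<T}U(e_t^*)-\bar U^{\mathcal S}$. Its first term is $U_0(m)+O(1/T)$ in Theorems 1 and 2, and is $U(\mu)$ in Theorem 3.

**Lemma 2.** *Every scheme satisfies $G=\langle D_t(u)+p_tw+q_ty/T\rangle$.*

*Proof.* We have $U(e_t^*)-U(e(t))=D_t(u)-p_tu$. Substitute for $u$ in the last term using (3), and sum by parts. The boundary terms are bounded in $n$, and $\mathbb E\xi(t)=0$. ∎

The next lemma is the basic step in the causal converses.

**Lemma 3.** *Let $L\to\infty$, and let $H(s,x)$ have uniformly bounded partial derivatives of orders one to three. Put $h(t,y)=H(t/L^2,y/L)$. Every causal scheme satisfies*

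$$\mathbb E_t\big[D_t(u)+p_tw+h(t+1,y(t+1))\big]-h(t,y(t))\ge\frac1{L^2}\Big(H_s+\frac{\sigma_t^2}2H_{xx}-\frac{H_x^2}{2\kappa_t}-o(1)\Big),$$

*with the derivatives taken at $(t/L^2,y(t)/L)$.*

*Proof.* Since $|h_y|\le C/L\le p_t$, the left side is at least

$$D_t(u)+\mathbb E_t\,h(t+1,y+\xi-u)-h(t,y).$$

By (2), there is $C'$ such that $D_t(u)\ge C|u|/L$ whenever $|u|\ge C'/L$. For such $u$, the last display is at least its value at $u=0$. We may therefore take $u=a/L$ with $|a|\le C'$. Taylor expansion gives

$$L^{-2}\big(\tfrac12\kappa_ta^2-aH_x+H_s+\tfrac12\sigma_t^2H_{xx}+o(1)\big),$$

and we minimize over $a$. ∎

For achievability we first design a virtual trajectory. A *plan* is a pair of processes $(u,y)$ with $\sup_t|u(t)|=o(1)$ such that

$$e_t^*+u(t)<X(t):=Tb_t^*+y(t)\le M\quad\text{for all }t.$$

Slot $t$ is a *break* if $y(t+1)\ne y(t)+\xi(t)-u(t)$.

**Lemma 4.** *Suppose $T\le CM$ and a plan has break frequency $\beta=\langle\mathbf 1_{\rm break}\rangle$. The scheme $e(t)=(e_t^*+u(t))\mathbf 1\{B(t)\ge X(t)\}$ is feasible, and is causal if the plan is. It is idle in a fraction $O(M\beta)$ of the slots, and*

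$$G\le\big\langle(\tfrac12\kappa_t+o(1))u^2+q_ty/T\big\rangle+O(M\beta).$$

*Proof.* Feasibility holds because $e_t^*+u(t)<X(t)$. Consider a slot that is not a break. If $B\ge X$, this inequality persists, since $X\le M$. If $B<X$, then $(X-B)^+$ becomes zero or falls by at least $e_t^*+u(t)\ge c$. So at most $CM$ idle slots follow the start and each break. Now repeat the proof of Lemma 2 for the plan, with $w=0$. Each break contributes an error $O(M)$, and each idle slot an error $O(1)$. ∎

In every application, $M\le CL^3$ and $\beta\le e^{-cL^{1/10}}$ for the scale $L$ in use. So $M\beta$ decays faster than any power of $M$, and we omit it below.

Our causal plans come from the following regulator. Consider a tube $\alpha_-(s)<x<\alpha_+(s)$ with Lipschitz sides, whose width is bounded above and away from zero. Let $d=\min\{x-\alpha_-,\alpha_+-x\}$. Let $\psi(s,x)$ be bounded on the closed tube, together with its derivatives up to order three. Suppose that $\psi$ vanishes on the sides and that

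$$\psi\ge cd,\qquad \psi_s+\tfrac12\nu^2\psi_{xx}\ge-V\psi,\qquad V(s,x)\le C, \tag{4}$$

where $c\le\nu\le C$. Put

$$\theta=L^{-1/10},\qquad H=\nu^2(\theta/\psi-\log\psi).$$

The state $x(t)$ starts at the midpoint of the tube. In slot $t$, the regulator uses the control $v(t)=H_x(t/L^2,x(t))/L$ and moves to $x(t)+(\xi(t)-v(t))/L$. If the new point has $d<L^{-1/5}$, it *resets* to the midpoint instead. Let $\delta H(t)$ be the resulting change in $H$ over slot $t$.

**Lemma 5.** *Suppose that either $\sigma_t=\nu$, or $\sigma_t\le\nu$ and $\psi$ is log-concave in $x$. As $L\to\infty$, we have $|v|\le CL^{-7/10}$ and $|H|\le CL^{1/10}$ along the trajectory. Each slot is a reset with probability at most $e^{-cL^{1/10}}$, and*

$$\tfrac12v(t)^2+\mathbb E_t\,\delta H(t)\le L^{-2}\big(\nu^2V+o(1)\big). \tag{5}$$

*This remains true if $(\psi,\nu,V)$ is changed at deterministic times, with the same tube and constants. In that case $\delta H(t)$ uses the function $H$ in force in slot $t$.*

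*Proof.* Where $d\ge\frac12L^{-1/5}$, the derivatives of $H$ of order $k\le3$ are $O(L^{k/5+1/10})$. This gives the bounds on $v$ and $H$. A reset lowers $H$, so we may ignore it in (5). By Taylor expansion, the left side of (5) is then

$$L^{-2}\big(H_s+\tfrac12\sigma_t^2H_{xx}-\tfrac12H_x^2+o(1)\big).$$

If $\psi$ is log-concave, then $H_{xx}\ge0$. So in either case we may replace $\sigma_t$ by $\nu$. Direct differentiation and (4) give

$$H_s+\frac{\nu^2}2H_{xx}-\frac12H_x^2\le\nu^2V+\frac{C\theta}{\psi}-\frac{\nu^4\theta^2\psi_x^2}{2\psi^4}.$$

If $\psi\ge\sqrt\theta$, the middle term is $o(1)$. Otherwise the point is near a side, where $|\psi_x|\ge c$, and the last term dominates the middle one. This proves (5).

In the layer $d\le2L^{-1/5}$, the control pushes $Lx$ inward by at least $cL^{-7/10}$ per slot. In the same units, the sides move by $O(1/L)$ per slot. A reset requires crossing the part of this layer where $d\ge L^{-1/5}$. Hence, for some $k\ge1$, the last $k$ noise terms have a sum of modulus at least $\frac12L^{4/5}+ckL^{-7/10}$. Hoeffding's inequality, summed over $k$, bounds the probability by $CL^{7/5}e^{-cL^{1/10}}$. This argument uses only the inward push, so changes of $\psi$ do not affect it. ∎

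## Appendix C: Proof of Theorem 1

Let $L=T^{1/3}$. Cut each day into $N=\lceil\log T\rceil$ *cells* of consecutive slots, with lengths $n_j$ differing by at most one. A cell is *low* if $b^*\le m/2$ at its start, and *high* otherwise. For large $T$, low cells have $b_t^*\le2m/3$ and $q_t\ge0$, while high cells have $b_t^*\ge m/3$ and $q_t\le0$.

In cell $j$, let $\hat q_j$ be the mean of $|q_t|$, and let $\hat\kappa_j$ and $\hat\sigma_j$ be the maxima of $\kappa_t$ and $\sigma_t$. These maxima are within $o(1)$ of all the values in the cell. By Lebesgue's differentiation theorem, $q_{\lfloor sT\rfloor}\to\kappa(e^*(s))\dot e^*(s)$ boundedly a.e. With $J_j=(\hat\kappa_j\hat\sigma_j^4\hat q_j^2)^{1/3}$, it follows that

$$\frac1T\sum_j\sum_{t\in\text{cell }j}\big||q_t|-\hat q_j\big|\to0,\qquad \frac1T\sum_jn_jJ_j\to J(m). \tag{6}$$

The function $\mathcal A$ in (1) has a simple zero at $0$ and is positive on $(0,\infty)$, with $\mathcal A'/\mathcal A\sim-\sqrt{2x}$ at infinity. It is log-concave on $(0,\infty)$, because $\operatorname{Ai}'(x)^2-x\operatorname{Ai}(x)^2=\int_x^\infty\operatorname{Ai}^2>0$. Fix a small $\eta>0$.

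*Converse.* We first construct a smooth $\Psi$ with compactly supported derivative, and a constant $A$, such that

$$\tfrac12\Psi''-\tfrac12\Psi'^2+\min\{x,A\}\ge\omega-3\eta\qquad(x\ge-\eta). \tag{7}$$

The function $g(x)=-(\mathcal A'/\mathcal A)(x+2\eta)$ satisfies $\frac12g'-\frac12g^2=\omega-2\eta-x$. Take a smooth cutoff $0\le\chi\le1$ supported in $(-2\eta,A)$, equal to one on $[-\eta,A/2]$, with $|\chi'|\le4/A$ on $[A/2,A]$. Set $\Psi'=\chi g$. Then

$$\tfrac12\Psi''-\tfrac12\Psi'^2\ge\chi\,(\omega-2\eta-x)+\tfrac12\chi'g .$$

On $[A/2,A]$ we have $\omega-2\eta-x<0$ and $\chi'g=O(A^{-1/2})$. So (7) holds for large $A$.

If $q_t>0$, then $b^*$ vanishes within $1/T$ of $t/T$, so $y(t)\ge-C$. Likewise, $q_t<0$ implies $y(t)\le C$. In particular, $q_ty(t)/T\ge-C/T$ in every slot.

Consider a low cell with $\hat q_j,\hat\sigma_j\ge\eta$. Put

$$\ell_j=(\hat\kappa_j\hat\sigma_j^4/\hat q_j)^{1/3},\qquad H(x)=\hat\kappa_j\hat\sigma_j^2\,\Psi(x/\ell_j).$$

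With $x=y(t)/L$, we have $q_ty/T=L^{-2}q_tx$, and we claim that

$$\frac{\sigma_t^2}2H''-\frac{H'^2}{2\kappa_t}+q_tx\ge(\omega-3\eta)J_j-C|q_t-\hat q_j|-o(1).$$

If $q_t>0$, this follows from (7), since $x\ge-C/L$ and $q_tx\ge q_t\min\{x,A\ell_j\}$. If $q_t=0$, it holds for large $C$, since the left side is bounded and $\hat q_j\ge\eta$. In a high cell with $\hat q_j,\hat\sigma_j\ge\eta$, use $H(-x)$ in the same way.

Sum Lemma 3 over each of these cells. The terms in $H$ telescope, leaving $O(N)=o(L)$ per day. In all other cells, each slot costs at least $-C/T$, and $J_j\le C_1\eta^{2/3}$ with $C_1$ independent of $\eta$. Lemma 2 and (6) now give

$$\liminf_{T\to\infty}L^2G\ge(\omega-3\eta)\big(J(m)-C_1\eta^{2/3}\big).$$

Let $\eta\downarrow0$.

*Achievability.* In cell $j$, now set

$$\nu_j=\hat\sigma_j+\eta,\qquad q_j'=\hat q_j+\eta,\qquad \ell_j=(\hat\kappa_j\nu_j^4/q_j')^{1/3},\qquad J_j'=q_j'\ell_j .$$

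Run the regulator in the tube $0<x<A$, with $A$ chosen below. In a low cell, take $\nu=\nu_j$ and the log-concave function $\psi(x)=\mathcal A(x/\ell_j)(1-x^2/A^2)$. Writing $\zeta=x/\ell_j$, we obtain from (1)

$$-\frac{\psi''}{2\psi}=\frac{\omega-\zeta}{\ell_j^2}+\frac{1+2\zeta\mathcal A'(\zeta)/\mathcal A(\zeta)}{A^2-x^2}.$$

The last numerator is bounded above and is negative for large $\zeta$. The $\ell_j$ lie in a fixed compact subset of $(0,\infty)$. So for $A$ large enough, (4) holds in every low cell with $V=\nu_j^2(\omega+\eta-\zeta)/\ell_j^2$. Multiplying (5) by $\hat\kappa_j$ gives

$$\tfrac12\hat\kappa_jv^2+L^{-2}q_j'x+\hat\kappa_j\mathbb E_t\,\delta H\le L^{-2}\big((\omega+\eta)J_j'+o(1)\big). \tag{8}$$

In a high cell use $\psi(A-x)$, which gives (8) with $A-x$ in place of $x$.

Define

$$y(t)=L\big(x(t)-Ab_t^*/m\big),\qquad u(t)=v(t)+LA\,(b_{t+1}^*-b_t^*)/m .$$

Then $X(t)=(M-LA)b_t^*/m+Lx(t)$ lies in $[L^{4/5},M]$. So $(u,y)$ is a causal plan whose only breaks are the resets. Since $u-v=O(L^{-2})$, we have $u^2\le(1+o(1))v^2+o(L^{-2})$. Also, $q_ty/T$ is at most $L^{-2}|q_t|x$ in low cells and at most $L^{-2}|q_t|(A-x)$ in high cells. By (6), replacing $|q_t|$ by $q_j'$ in these bounds leaves an error of at most $o(L^{-2})$ on average.

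Sum (8) over each cell. The terms in $H$ leave $O(NL^{1/10})=o(L)$ per day. Lemma 4 gives

$$L^2G\le(\omega+\eta)\,\frac1T\sum_jn_jJ_j'+o(1).$$

As $\eta\downarrow0$, $J_j'-J_j\to0$ uniformly, and (6) completes the proof. ∎

## Appendix D: Proof of Theorem 2

We keep $L=T^{1/3}$. By Brownian scaling, for $\sigma\ge0$ and $\epsilon>0$,

$$\mathbb E\max_v\big(\sigma W(v)-\epsilon v^2/2\big)=\omega_0\,\sigma^{4/3}\epsilon^{-1/3}. \tag{9}$$

*Converse.* For any scheme, put $\hat e=e+w$. Then $U(e)\le U(\hat e)$, and the time average of $\mathbb E\hat e$ converges to $\mu$. Taylor's formula reads

$$U(x)=U(\mu)+U'(\mu)(x-\mu)-\int_0^\mu\kappa(a)(a-x)^+da-\int_\mu^\infty\kappa(a)(x-a)^+da .$$

The functions $(a-x)^+$ and $(x-a)^+$ differ by an affine function of $x$. Fatou's lemma therefore gives

$$U_0(m)-\bar U^{\mathcal S}\ge\int_0^\infty\kappa(a)Q_T(a)\,da, \tag{10}$$

where

$$Q_T(a)=\liminf_n\frac1n\sum_{t<n}\mathbb E(\hat e(t)-a)^+-\int_0^1(e^*-a)^+ .$$

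For $a$ outside the range of $e^*$, Jensen's inequality gives $Q_T(a)\ge0$.

For $a$ in the range, let $\Sigma_a=\{s\in[0,1):e^*(s)=a\}$. By the area formula, $\int|\Sigma_a|\,da<\infty$. Moreover, for a.e. $a$, every $s\in\Sigma_a$ satisfies $\rho(s)=a$ and $\dot\rho(s)=\dot e^*(s)\ne0$. Fix such an $a$. Each component $(s',s'')$ of $\{e^*>a\}$ has $b^*(s')=0$ and $b^*(s'')=m$, so

$$\int_{s'}^{s''}(e^*-a)=\int_{s'}^{s''}(\rho-a)-m .$$

For any slots $t'\le t''$, conservation of energy gives

$$\sum_{t'\le t<t''}(\hat e(t)-a)^+\ge T\int_{t'/T}^{t''/T}(\rho-a)-M+\sum_{t'\le t<t''}\xi(t). \tag{11}$$

Taking $t'=\lfloor Ts'\rfloor$ and $t''=\lfloor Ts''\rfloor$ for every component shows that $Q_T(a)\ge-C|\Sigma_a|/T$.

Now let each endpoint move by $vL^2$ slots, with $|v|\le A$, and maximize (11) for each realization. For large $T$ the intervals stay disjoint. Moving the endpoint near $Ts$ changes the integral term by $-L(|\dot e^*(s)|v^2/2+o(1))$. By Donsker's theorem for triangular arrays, the change in the noise sum, divided by $L$, converges in law to $\sigma(s)W(v)$ as a process in $v$. Take expectations, let $T\to\infty$, and then let $A\to\infty$. By (9),

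$$\liminf_{T\to\infty}L^2Q_T(a)\ge\omega_0\sum_{s\in\Sigma_a}\sigma(s)^{4/3}|\dot e^*(s)|^{-1/3}.$$

The bound $Q_T(a)\ge-C|\Sigma_a|/T$ permits Fatou's lemma in (10). The area formula turns the resulting integral into $\omega_0J(m)$.

*Achievability.* Use the cells of Appendix C and the numbers $q_j'$, $J_j'$ defined there. Consider a low cell, with slots renumbered $0,\dots,n-1$, and put $\epsilon=q_j'/(\hat\kappa_jT)$.

Split the cell into groups of between $\sqrt T$ and $2\sqrt T$ slots. Let $S(i)=\sum_{t<i}\xi(t)$, and let $\bar S$ interpolate $S$ linearly between group ends. Call the cell *exceptional* if a partial sum within some group exceeds $T^{0.3}$ in modulus. By Hoeffding's inequality, this has probability at most $e^{-cT^{0.1}}$.

Put $P(i)=\epsilon i^2/2$ and $Y=P+\bar S$, and let $\underline Y$ be the greatest convex minorant of $Y$ on $\{0,\dots,n\}$. Let $g_t$ and $g_t^0$ be the increments of $\underline Y$ and $P$. Define

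$$v(t)=g_t-g_t^0,\qquad f=Y-\underline Y\ge0 .$$

Then $f(0)=f(n)=0$, and the increments of $f$ are those of $\bar S$ minus $v$. We have

$$g_t=\max_{i\le t}\min_{k>t}\frac{Y(k)-Y(i)}{k-i}.$$

So $|v|$ is at most the largest modulus of an increment of $\bar S$. In a nonexceptional cell, this gives $|v|\le T^{-0.2}$ and $f=o(T)$.

We next bound the cost of $(v,f)$. Put

$$Z_t=\max_{0\le i\le n}\big[\bar S(t)-\bar S(i)-\tfrac\epsilon2|i-t|(|i-t|-1)\big].$$

Uniformly in $t$ and in the cell,

$$\mathbb EZ_t\le\omega_0\hat\sigma_j^{4/3}\epsilon^{-1/3}+o(L). \tag{12}$$

Indeed, replacing $\bar S$ by $S$ changes the mean by $O(T^{0.3})=o(L)$. By Doob's $L^2$ inequality and $(a-b)^+\le a^2/(4b)$, the range $2^k\le|i-t|/L^2<2^{k+1}$ contributes at most $CL2^{-k}$ for $k\ge0$. On a bounded range of $|i-t|/L^2$, Doob's inequality gives uniform integrability, so Donsker's theorem and (9) apply. Uniformity follows by passing to subsequences along which $\hat\sigma_j$ and $\epsilon T$ converge.

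The tangent to $P$ at $t$, shifted by $\bar S(t)-Z_t$, lies below $Y$. Hence $f(t)\le Z_t$, and $\mathbb Ef(t)\le CL$.

Summation by parts gives $\mathbb E\sum g_t^0v(t)=\epsilon\,\mathbb E\sum f(t)$. Also, $\mathbb E\sum g_t=\sum g_t^0$ and $\sum_t(a-g_t)^+=\max_i(ai-Y(i))$. Consequently,

$$\mathbb E\sum_t\big(\tfrac12v^2+\epsilon f\big)=\tfrac12\,\mathbb E\sum_t\big(g_t^2-(g_t^0)^2\big)=\int_{\mathbb R}I(a)\,da,$$

where

$$I(a)=\mathbb E\max_i(ai-Y(i))-\max_i(ai-P(i)).$$

If $t$ attains the second maximum, then $I(a)\le\mathbb EZ_t$. Suppose that $a$ lies at distance $a'>0$ from $[0,\epsilon n]$. Then $I(a)$ is at most the mean maximum of a walk with steps $-\xi-a'$, or with steps $\xi-a'$ in reversed time. By Hoeffding's maximal inequality, this mean is at most $R^2/(8a')$. It is zero for $a'\ge R$. Such $a$ therefore contribute $O(\log T)$ to the integral, and (12) gives

$$\mathbb E\sum_t\big(\tfrac12\hat\kappa_jv^2+q_j'f/T\big)\le nL^{-2}\big(\omega_0J_j'+o(1)\big)+O(\log T). \tag{13}$$

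With $K=T^{0.31}$, define in a low cell

$$y=f+(S-\bar S)+K(\tfrac12-b_t^*/m),\qquad u=v+K(b_{t+1}^*-b_t^*)/m .$$

In a high cell, build $(v,f)$ from $-\xi$ and use $(-v,-f)$ in these formulas. In an exceptional cell, replace $f$, $v$ and $S-\bar S$ by zero.

The margin $K/2$ protects the nearer end of the battery, and $f=o(T)$ protects the farther end. So $(u,y)$ is a plan. Since $f$ and $S-\bar S$ vanish at cell ends, breaks occur only in exceptional cells. We have $K=o(L)$ and $\mathbb Ef\le CL$, so Lemma 4, (6) and (13) give

$$L^2G\le\omega_0\,\frac1T\sum_jn_jJ_j'+o(1).$$

Let $\eta\downarrow0$. ∎

## Appendix E: Proof of Theorem 3

Here $q_t=0$, so $G=\langle D_t(u)+p_tw\rangle$. At the dawn slots $kT$ and the dusk slots $kT+\lfloor\tau T\rfloor$, every scheme satisfies

$$y\ge0\ \text{ at dawn},\qquad y\le\Delta+O(1)\ \text{ at dusk}. \tag{14}$$

We have $0<k_z(x,x')\le Ce^{-c(x^2+x'^2)}$, so $\mathcal K_z$ is Hilbert–Schmidt. Its kernel is bounded below on $[1,2]^2$, so its spectral radius is positive. Its norm is attained, and Gaussian convolution strictly decreases the norm of a nonzero function. Hence $\|\mathcal K_z\|<1$ and $0<\Phi(z)<\infty$. We start with case (b).

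*Converse in (b).* Let $L=\sqrt T$, and fix $n\ge3$ and a small $\eta>0$. Take a smooth nondecreasing $\chi$ equal to $\eta$ on $(-\infty,-2\eta]$ and to $1$ on $[-\eta,\infty)$. Let $\Xi$ be a Brownian motion with variance $\sigma^2$ per unit time. Give it the weight $\chi(\Xi)$ at each dawn and $\chi(\sigma z-\Xi)$ at each dusk, where these times are the slot numbers divided by $T$. Let $\psi(s,x)$ be the expected product of the weights in $(s,n]$, given $\Xi(s)=x$.

Between these times, $\psi$ solves $\psi_s+\frac12\sigma^2\psi_{xx}=0$, has bounded derivatives, and is at least $\eta^{2n}$. Thus $H=-\kappa\sigma^2\log\psi$ has bounded derivatives and satisfies

$$H_s+\tfrac12\sigma^2H_{xx}-H_x^2/(2\kappa)=0 .$$

By (14), all weights equal one at feasible states when $T$ is large. So $H$ has no jumps along a feasible trajectory, and $H(n,\cdot)=0$. By Lemma 3, any $n$ consecutive days cost at least $\inf_{x\ge0}H(0,x)-o(1)$ in expectation.

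Gaussian densities are bounded, so uniformly in $x\ge0$,

$$\psi(0,x)\le(\mathcal K_z^n\mathbf 1)(x/\sigma)+C_n\eta+o(1)\le C\|\mathcal K_z^{n-2}\|+C_n\eta+o(1).$$

The second step uses Cauchy–Schwarz and the bound on $k_z$. Here $C$ is independent of $n$, and $C$ and $C_n$ are independent of $\eta$. Let $T\to\infty$, then $\eta\downarrow0$, then $n\to\infty$. Gelfand's formula gives $\liminf TG\ge\kappa\sigma^2\Phi(z)$.

*Achievability in (b).* For a large integer $i$, take the tube with sides

$$\alpha_-(s)=1/i-i\sin^2\pi s,\qquad \alpha_+(s)=\sigma z-1/i+i\sin^2\pi(s-\tau).$$

We use the principal eigenvalue theorem for periodic-parabolic problems [15]. It states that a uniformly parabolic Dirichlet problem on an interval, with smooth time-periodic coefficients, has a real eigenvalue with a positive periodic eigenfunction. Apply it after reversing time and straightening the tube by an affine change of $x$. We obtain $\lambda_i$ and a 1-periodic $\psi>0$, zero on the sides, with

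$$\psi_s+\tfrac12\sigma^2\psi_{xx}=-\lambda_i\psi .$$

By Schauder estimates, $\psi$ is smooth up to the sides. By Hopf's lemma, $\psi\ge cd$.

Run the regulator with $L=\sqrt T$ and $\nu=\sigma$, and put $(u,y)=(v,Lx)$. This is a plan for large $T$. Indeed, $\alpha_-\ge c$ near dawn and $\alpha_+\le\sigma z-c$ near dusk, while elsewhere $F$ stays away from $0$ and $m_c$. Lemmas 4 and 5 give $TG\le\kappa\sigma^2\lambda_i+o(1)$.

It remains to show that $\lambda_i\to\Phi(z)$. Let $\mathcal K^{(i)}$ be the one-day transition operator of $\Xi$ killed on leaving the tube, with space measured in units of $\sigma$. The tubes increase with $i$. They eventually contain any continuous path on $[0,1]$ that is positive at $0$ and $1$ and below $\sigma z$ at $\tau$. Hence the kernels increase to $k_z$, and $\mathcal K^{(i)}\to\mathcal K_z$ in Hilbert–Schmidt norm. The spectral radius is norm-continuous at a compact operator [16], so $\operatorname{spr}\mathcal K^{(i)}\to e^{-\Phi(z)}>0$.

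By Itô's formula, $\psi(0,\sigma\,\cdot)$ is an eigenfunction of $\mathcal K^{(i)}$ with eigenvalue $e^{-\lambda_i}$. By the Krein–Rutman theorem, the adjoint has a nonnegative eigenfunction for the spectral radius, supported in the tube's section at time $0$. Pairing the two gives $e^{-\lambda_i}=\operatorname{spr}\mathcal K^{(i)}$, as required.

*Case (a).* By (2), for $a=o(1)$,

$$D_t(u)+p_tw\ge a(u+w)-(1+o(1))\,a^2/(2\kappa).$$

By (3) and (14), the expected sum of $u+w$ is at least $|\Delta|-O(1)$ from dawn to dusk, and at most $-|\Delta|+O(1)$ from dusk to dawn. Use $a=\kappa|\Delta|/(\tau T)$ on the first part and $a=-\kappa|\Delta|/((1-\tau)T)$ on the second. Each day then costs at least $(1-o(1))\kappa\Delta^2/(2\tau(1-\tau)T)$, which is the converse.

For achievability, take the plan $(v,\sqrt Tx)$ of case (b), with $z=0$ and one fixed tube. Let $\chi$ be continuous and 1-periodic, equal to $0$ within $\eta$ of dawn, equal to $1$ within $\eta$ of dusk, and linear in between. Put

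$$y=\sqrt Tx+\Delta\,\chi(t/T),\qquad u=v-\Delta\big[\chi((t+1)/T)-\chi(t/T)\big].$$

Since $\Delta=o(T)$, this is a plan for the battery $m_cT+\Delta$. Since $\langle v^2\rangle=O(1/T)=o(\Delta^2/T^2)$, Lemma 4 gives

$$G\le(1+o(1))\frac{\kappa\Delta^2}{2T^2}\Big(\frac1{\tau-2\eta}+\frac1{1-\tau-2\eta}\Big).$$

Let $\eta\downarrow0$.

*Case (c).* Let $L=\Delta$. For achievability, run the regulator in the tube $0<x<1$ with $\psi=\sin\pi x$, $\nu=\sigma$ and $V=\pi^2\sigma^2/2$. Then $(v,Lx)$ is a plan, and Lemmas 4 and 5 give $L^2G\le\pi^2\kappa\sigma^4/2+o(1)$.

For the converse, we may assume that $G\le C/L^2$. Since $|u|\le1/L+L\min\{u^2,|u|\}$, (2) gives $\langle|u|+w\rangle\le C/L$. If $y(t)/L\notin[-\eta,1+\eta]$, then by (14), $y$ has moved by at least $\eta L-O(1)$ since the last dawn or the last dusk. By (3) and Markov's inequality, such slots have frequency at most

$$\frac{C}{\eta L}\big(\sigma\sqrt T+T\langle|u|+w\rangle\big)=O\big(\sqrt T/L+T/L^2\big)=o(1).$$

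Take a smooth, compactly supported $H$ such that

$$H(x)=-\kappa\sigma^2\log\cos\frac{\pi(x-1/2)}{1+4\eta}\qquad(-\eta\le x\le1+\eta).$$

The expression $\frac12\sigma^2H''-H'^2/(2\kappa)$ is bounded on $\mathbb R$ and equals $\pi^2\kappa\sigma^4/(2(1+4\eta)^2)$ on this interval. Averaging Lemma 3 over time shows that $\liminf L^2G$ is at least this value. Let $\eta\downarrow0$. ∎
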